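# Logarithmic Regret for Reference Tracking with Unknown Dynamics, Unknown Exosystem and Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the price of not knowing the plant and the exosystem in output regulation under adversarial disturbances. The plant is stable or pre-stabilized, has unknown order, and may be non-minimum phase. Only the tracking error is measured, and the disturbance may react to the control input. The benchmark is the best feedforward regulator with access to the exosystem state. The presented controller has two stages. A short experiment first encloses the plant in the convex hull of a list of models. The controller then solves a weighted average of their regulator equations, and never identifies the plant further. For strongly convex costs, its regret is $\mathcal O(p\log T)$ against bounded exosystems of order $p$, and $\mathcal O(p^2\log T)$ when polynomial growth is allowed. Both rates are optimal even for a known plant and known exosystem dynamics. The structural assumption is the non-resonance condition of the internal model principle. It is also necessary: if it fails, every controller with bounded inputs suffers linear regret.

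## 1 Introduction

The internal model principle gives exact asymptotic tracking without an exact plant model. It requires a copy of the exosystem in the controller, and a plant whose transfer matrix has full row rank at the exosystem's frequencies (Francis & Wonham, 1976; Davison, 1976). This guarantee ignores the disturbances that the exosystem does not generate. By Bode's integral, a time-invariant internal model amplifies some of them.

Niknejad, Adib Yaghmaie & Modares (2024) studied tracking with an unknown plant, an unknown exosystem and adversarial disturbances. They obtained $\mathcal O(T^{2/3})$ regret by identifying the plant and then tuning a memory-augmented policy. They left partial observation and unbounded references for future work. They also described identification against a reactive adversary as an open problem.

This paper shows that the robustness of the internal model principle extends to regret, so that accurate identification is unnecessary. For an unknown non-resonant plant and strongly convex costs, the results are as follows.

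1. Against any $N$ bounded input sequences, the regret is $\mathcal O(\log N)$, independently of the horizon (Theorem 1).
2. Against all bounded exosystems of order $p$, the regret is $\mathcal O(p\log T)$. Neither $p$ nor the frequencies are known, and no frequency separation is needed (Theorem 2).
3. For unbounded references such as ramps, the regret is $\mathcal O(p^2\log T)$ (Theorem 3).
4. If the reference is measured, regret $\mathcal O(\log^2T)$ is attained with polylogarithmic computation per step (Theorem 4).
5. The rates in items 2 and 3 are optimal, and non-resonance is necessary (Theorems 5 and 6).

The main observation is that the regret is controlled by an inequality that is *linear* in the plant. It therefore suffices to enforce this inequality for a list of wrong models whose convex hull contains the true one. Non-resonance allows a single input to do so for all of them at once.

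The scope differs from that of Niknejad et al. in two ways. The cost here depends on the tracking error only, and the benchmark uses the same stabilizing feedback as the learner. Their benchmark also optimizes the feedback gain, and no improvement is claimed for that problem.

## 2 Related works

**Output regulation theory:** Adaptive regulators for unknown stable plants were developed by Pigg & Bodson (2010), Marino & Tomei (2015) and Wang et al. (2020), among others. Li & Weiss (2026) consider unknown harmonic exosystems with additive noise. The usual goal in this literature is convergence. The goal here is a finite-time comparison with the ideal regulator for every disturbance sequence.

**Online control:** For known plants, Foster & Simchowitz (2020) and Simchowitz (2020) obtain polylogarithmic regret under adversarial disturbances. Xu (2026) obtains $\mathcal O(\log N)$ regret against $N$ policies, also for a known plant; this is the closest result to Theorem 1. For unknown plants and feedback benchmarks, the standard bounds are $T^{2/3}$ for convex costs (Hazan et al., 2020) and $\sqrt T$ for strongly convex costs (Simchowitz, 2020). Both use a model whose error vanishes as $T$ grows.

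**Stochastic disturbances:** Logarithmic or polylogarithmic regret is known for minimum-phase self-tuning regulators (Lai & Wei, 1987) and under controller identifiability (Liu, 2026; Vignola et al., 2026). In general, learning a feedback gain costs $\sqrt T$ (Simchowitz & Foster, 2020).

**Borrowed techniques:** Large probing inputs follow Chen & Hazan (2021), and noncausal inversion follows Devasia et al. (1996). Han & Narendra (2012) use a convex hull of models for identification. Solving a weighted equation to control many regrets at once is in the spirit of Blackwell (1956) and Blum & Mansour (2007). Paying for weight changes with a variance term follows van der Hoeven et al. (2022) and Xu (2026).

## 3 Optimal Reference Tracking Problem

*Notations and preliminaries:* Norms are Euclidean or spectral. A filter $F=(F_n)_{n\in\mathbb Z}$ acts by $(Fv)_k=\sum_nF_nv_{k-n}$ and has transfer matrix $F(z)=\sum_nF_nz^n$. It is causal if $F_n=0$ for $n<0$. For $0<\lambda\le1$, the norm $\|F\|_\lambda=\sum_n\lambda^{-|n|}\|F_n\|$ is submultiplicative. Write $\langle v,y\rangle_T=\sum_{k=1}^Tv_k^\top y_k$ and $\|v\|_T^2=\langle v,v\rangle_T$.

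Unless stated otherwise, positive constants $c,C$ depend only on the input and output dimensions and on $\kappa,\rho,\sigma,\alpha$ below. They may change from line to line. Subscripts, as in $C_p$, indicate further dependence. Throughout, $T\ge2$.

### 3.1 Tracking problem

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad e_k=C_yx_{k+1}-r_k,$$
with input $u_k\in\mathbb R^m$, tracking error $e_k\in\mathbb R^\ell$, disturbance $w_k$ and reference $r_k$. Any stabilizing feedback is included in $A$. With $G_n=C_yA^nB$ and $u_k=0$ for $k\le0$, this becomes
$$e=Gu+d,\tag{1}$$
where $d$ collects the reference, the disturbance and the initial condition. Only (1) is used, so $G$ may have any order, finite or infinite.

At step $k$, the controller chooses $u_k$. It then observes $e_k$ and the gradient $g_k=\nabla c_k(e_k)$ of the current cost. The adversary may choose $d_k$ and $c_k$ after seeing $u_k$.

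### 3.2 Performance index

**Definition 1** *The class $\mathcal E_p$ consists of the sequences $u^*_k=K_{ff}z_k$, $k\ge1$, where $z_{k+1}=Sz_k$ and all eigenvalues of $S\in\mathbb R^{p\times p}$ have modulus one. Equivalently, $u^*$ satisfies a real recurrence of order $p$ whose roots have modulus one. The class $\mathcal B_p$ consists of the members of $\mathcal E_p$ with $\sup_k\|u_k^*\|\le\kappa$.*

**Definition 2** *For an input sequence $u^*$, let $e^*=Gu^*+d$ be its error under the realized $d$. The regret is*
$$\mathrm{Regret}_T(u^*)=\sum_{k=1}^T\big(c_k(e_k)-c_k(e_k^*)\big).$$

### 3.3 Assumptions

The constants $\kappa\ge2$, $\rho\in(0,1)$, $\sigma>0$ and $\alpha\ge0$ are known.

**Assumption 1 (dynamical system)** *The unknown filter $G$ is causal, with $\|G_n\|\le\kappa\rho^n$.*

**Assumption 2 (non-resonance)** *$G(z)G(z)^*\succeq\sigma^2I$ for all $|z|=1$.*

**Assumption 3 (cost function)** *Each $c_k$ is differentiable and $\alpha$-strongly convex, with $\|\nabla c_k(e)\|\le\kappa(1+\|e\|)$. The case $\alpha=0$ means convex.*

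**Assumption 4 (disturbance)** *$\|d_k\|\le\kappa$ for all $k$.*

Assumption 2 is the classical rank condition, imposed at every frequency because the exosystem is unknown. It allows delays and non-minimum-phase zeros. It holds whenever $B$ and $C_y$ are invertible, as in the main example of Niknejad et al. Assumption 4 is removed in Theorem 3.

## 4 Model-averaging online tracking algorithm

The algorithm is described for square plants, $\ell=m$. The proof of Theorem 2 treats $m>\ell$.

### 4.1 Coarse identification

> **Algorithm Probe$(h,D)$**
> 1. For $b=1,\dots,m$, apply $D\rho^{-h}$ times the $b$-th unit vector at time $k_b=(b-1)h+1$. Apply zero at all other times up to $mh$.
> 2. For $0\le n<h$, let column $b$ of $\hat G_n$ be $\rho^he_{k_b+n}/D$. Set all other $\hat G_n$ to zero.

Put
$$\epsilon=\sqrt m\Big(1+\frac{\kappa}{1-\rho}\Big)\rho^{h/2}.$$
Let $j=(n,E)$, where $n\ge0$ and $E$ is one of the $2m^2$ matrices whose only nonzero entry is $\pm1$. Define the *vertex models* and their probabilities by
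$$G^j(z)=\hat G(z)+\frac{m^2\epsilon\rho^{n/4}}{1-\rho^{1/4}}Ez^n,\qquad \nu_j=\frac{(1-\rho^{1/4})\rho^{n/4}}{2m^2}.\tag{2}$$
Lemma 2 provides a constant $h_0$ with the following property. For $h\ge h_0$, the plant is a convex combination of the vertices, and every such combination is invertible.

### 4.2 The overall online learning algorithm (Algorithm 1)

The second stage takes countably many pairs $(G^i,v^i)$. Each consists of a model and a bounded candidate input that vanishes for $k\le0$. For a probability vector $q$, put $G^q=\sum_iq^iG^i$ and
$$\bar u(q)=(G^q)^{-1}\sum_iq^iG^iv^i,$$
where the inverse may be noncausal. This sequence solves the *averaged regulator equation*
$$\sum_iq^iG^i\big(\bar u(q)-v^i\big)=0.\tag{3}$$

> **Algorithm Mix** (prior $q_1$, parameter $\mu\in(0,1]$, and $\eta=c_0\mu$ with $c_0$ from Lemma 3)
>
> For $k=1,2,\dots$:
> 1. Evaluate $\bar u(q_k)_k$ with $v^i_n$ replaced by zero for $n>k+\sqrt k$. Output the result as $u_k$.
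> 2. Observe $g_k$ and compute $\xi_k^i=g_k^\top\big(G^i(u-v^i)\big)_k-\mu\|u_k-v_k^i\|^2$.
> 3. Update $q_{k+1}^i\propto q_k^i\exp(\eta\xi_k^i)$.

Algorithm Mix runs on its own clock and treats its earlier outputs as zero.

> **Algorithm 1** (countably many sequences $s^a$ bounded by $\kappa$, with probabilities $\pi_a>0$)
> 1. Run Probe$(h_0,\kappa)$, which ends at time $k_0=mh_0$.
> 2. Run Mix on the pairs $i=(j,a)$, with model $G^j$, candidate $v_k^i=s^a_{k_0+k}$ for $k\ge1$, and prior $\nu_j\pi_a$. Apply its outputs to the plant.

### 4.3 Regret analysis

When $\alpha>0$, set $\mu=\min\{1,\alpha\sigma^2/2\}$. All upper bounds are deterministic and hold for every realized sequence of disturbances and costs.

**Theorem 1** *Let Assumptions 1–4 hold with $\ell=m$. The inputs and errors of Algorithm 1 are bounded by $C$. Suppose that $\|u_k^*-s_k^a\|\le1/T$ for some $a$ and all $k\le T$. If $\alpha>0$, then*
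$$\mathrm{Regret}_T(u^*)\le C\big(1+\log(1/\pi_a)\big).$$
*If $\alpha=0$ and $1+\log(1/\pi_a)\le L\le T$, the choice $\mu=\sqrt{L/T}$ gives regret at most $C\sqrt{LT}$.*

*Proof:* The probes have constant size. By Lemma 2, the outputs of Mix are bounded by $M^2\kappa$ whatever the weights are. Hence $u$, $e$ and $g$ are bounded by $C$, and the first $k_0$ steps contribute at most $C$.

Let $y=u-s^a$ on $(k_0,T]$ and $y=0$ elsewhere. For every vertex $j$, Lemma 3 gives
$$\langle g,G^jy\rangle_T\le\mu\|y\|_T^2+\frac C\mu\Big(1+\log\frac1{\nu_j}+\log\frac1{\pi_a}\Big).$$
The sequences $g$ and $y$ do not depend on $j$. By Lemma 2, $G=\sum_j\theta_jG^j$ for a probability vector with $\theta_j\le2\nu_j$. Average the inequalities with the weights $\theta_j$. Since $\sum_j\nu_j\log(1/\nu_j)\le C$,
$$\langle g,Gy\rangle_T\le\mu\|y\|_T^2+\frac C\mu\Big(1+\log\frac1{\pi_a}\Big).\tag{4}$$

The sequence $e-e^*-Gy$ is the response to $u-u^*$ on $[1,k_0]$ and to $s^a-u^*$ afterwards. The sum of its norms up to time $T$ is therefore at most $C$. Lemma 4 now yields
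$$\mathrm{Regret}_T(u^*)\le\Big(\mu-\frac{\alpha\sigma^2}2\Big)\|y\|_T^2+\frac C\mu\Big(1+\log\frac1{\pi_a}\Big).$$
Both claims follow, using $\|y\|_T^2\le CT$ for the second. ∎

**Theorem 2 (unknown bounded exosystem)** *Let Assumptions 1–4 hold with $\alpha>0$. One controller, with inputs bounded by $C$, satisfies*
$$\mathrm{Regret}_T(u^*)\le Cp\log T\qquad\text{for all }p\ge1,\ T\ge2,\ u^*\in\mathcal B_p.$$
*If $\alpha=0$, a controller given $p$ and $T$ has regret at most $C\sqrt{pT\log T}$.*

*Proof:* First let $\ell=m$. A member of $\mathcal B_p$ is a sum of at most $p$ terms $b\,e^{\mathrm i\omega k}$ with distinct frequencies. Each $b$ is the time average of $u_k^*e^{-\mathrm i\omega k}$, so $\|b\|\le\kappa$.

Round the amplitudes and frequencies to grids of mesh $c/(pT^2)$. Take real parts and project each value onto the ball of radius $\kappa$. This gives at most $(CpT)^{Cp}$ sequences that approximate $\mathcal B_p$ within $1/T$ on $[1,T]$.

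For all $p,s\ge1$, spread probability $2^{-p-s}$ uniformly over the list for order $p$ and horizon $2^s$. Theorem 1 then applies with $1+\log(1/\pi_a)\le Cp\log(pT)$. Together with the trivial bound $CT$, this proves both claims.

Now let $m>\ell$. Run Probe once, with a large constant $h$, and define the causal filter $K_n=\hat G_{h-n}^\top$. On the unit circle, $(GK)(z)=z^hG(z)\hat G(z)^*$. By Lemma 1, its smallest singular value is at least $\sigma^2/2$. Apply the square controller to $GK$, absorbing the response to these first probes into $d$. Assumptions 1–4 hold with new constants.

Extend $u^*$ to $\mathbb Z$ by its formula; almost periodicity preserves the bound $\kappa$. The sequence $(GK)^{-1}Gu^*$ satisfies the same recurrence and is bounded by $C$, by Lemma 2. Used as the comparator for $GK$, it produces the error $e_k^*+\mathcal O(\rho^k)$. The benchmark cost thus changes by at most $C$. ∎

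For unbounded references, call $u^*\in\mathcal E_p$ *$R$-admissible* if
$$\|u_k^*\|\le R\quad(k\le p),\qquad\|e_k^*\|\le\kappa+R/k\quad(k\le T).$$
Both $u^*$ and $d$ may then grow like $k^{p-1}$.

**Theorem 3 (unknown growing exosystem)** *Let Assumptions 1–3 hold with $\ell=m$ and $\alpha>0$. Given $p$ and $R$, there is a controller such that, for all $T$ and all $R$-admissible $u^*\in\mathcal E_p$,*
$$\mathrm{Regret}_T(u^*)\le Cp^2\log T+C_{p,R}.$$

The proof is in Appendix C.

**Remark 1** *Let $d=\tilde w-r$, where $\|\tilde w_k\|\le\kappa$ and $r\in\mathcal E_p$. Extend $r$ to $\mathbb Z$ by its recurrence and take $u^*_k=(G^{-1}r)_k$ for $k\ge1$. Then $e^*-\tilde w$ decays exponentially. So $u^*$ is $R$-admissible for an $R$ determined by the constants, $p$, and a bound on $r_1,\dots,r_p$. For the quadratic cost, Theorem 3 gives*
$$\sum_{k\le T}\|e_k\|^2\le\sum_{k\le T}\|\tilde w_k\|^2+Cp^2\log T+C_{p,R}.$$
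*The reference is removed, and the disturbance enters with coefficient exactly one.*

For given $p$ and $T$, the lists above have $T^{\mathcal O(p)}$ or $T^{\mathcal O(p^2)}$ entries. No list is needed when the comparators are linearly parameterized.

**Theorem 4 (efficient version)** *Let Assumptions 1–4 hold with $\ell=m$ and $\alpha>0$. Suppose that $T$ and matrices $\Psi_k\in\mathbb R^{m\times N}$ with $\|\Psi_k\|\le1$ are known. There is a controller with regret at most $CN\log^2T$ against all $u_k^*=\Psi_k\theta$ with $\|\theta\|\le\kappa$. Each step uses $\mathrm{poly}(N,\log T)$ arithmetic operations and $\mathcal O(\log T)$ quadratic minimizations over a ball.*

The proof is in Appendix B.

**Remark 2** *Suppose, as Niknejad et al. do, that a bounded reference from an exosystem of order $p$ is measured exactly. Any recurrence of order $p$ that fits the first $2p$ samples remains valid forever. Indeed, its residual obeys the true recurrence and vanishes $p$ times in a row. The future reference is therefore known after $2p$ steps, and Theorem 4 covers their feedforward terms $\sum_{s<p}P^{[s]}r_{k-s}$.*

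## 5 Lower bounds

In this section, $c_k(e)=\|e\|^2$ and controllers may randomize. The proofs are in Appendix D.

**Theorem 5 (optimality of the rates)** *Let $G$ be any square plant satisfying Assumptions 1–2. Even if $G$ and the exosystem dynamics are known, the worst-case expected regret of every controller is at least*

1. *$cp\log T-C_p$ in the setting of Theorem 2;*
2. *$cp^2\log T-C_{p,R}$ in the setting of Theorem 3.*

*Linear regret is unavoidable if the setting of Theorem 3 is enlarged to allow an exosystem eigenvalue $\gamma>1$ with $G(1/\gamma)\ne0$.*

Neighborhoods of plants are taken in the norm $\sup_n\rho^{-n}\|G_n\|$.

**Theorem 6 (necessity of non-resonance)** *Let $G^0$ satisfy Assumption 1, with $\operatorname{rank}G^0(z_0)<\ell$ for some $|z_0|=1$. For every neighborhood of $G^0$, there are $c,C>0$ with the following property. Consider any controller whose inputs are bounded by $U\ge1$. Its worst-case expected regret against $\mathcal B_2$, over that neighborhood and under Assumption 4, is at least*

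1. *$cT/U^2-CU$ for reactive disturbances;*
2. *$c\sqrt T/U^2-CU$ for disturbances drawn in advance.*

Theorems 2 and 6 combine into a regret form of the internal model principle.

**Corollary 1** *Let $G^0$ satisfy Assumption 1. Consider controllers whose inputs are bounded uniformly in $T$. The following are equivalent:*

1. *$G^0(z)$ has full row rank on the unit circle.*
2. *On some neighborhood of $G^0$, regret $\mathcal O(p\log T)$ against every $\mathcal B_p$ is achievable.*
3. *On some neighborhood of $G^0$, regret $o(T)$ against $\mathcal B_2$ is achievable.*

## 6 Conclusion

For square non-resonant plants and quadratic tracking cost, ignorance of the plant and of the exosystem changes the leading term of the optimal regret by only a constant factor. This holds with error feedback, non-minimum-phase zeros, reactive disturbances and polynomially growing references. When non-resonance fails, arbitrarily small plant uncertainty rules out sublinear regret with bounded inputs. For an unmeasured exosystem, the presented controller uses exponentially many candidates in $p$, and this paper does not remove that cost.

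## A Results related to Algorithm Probe

- Lemma 1 bounds the error of the coarse model.
- Lemma 2 gives the properties of the vertex models.

**Lemma 1** *Let Assumption 1 hold, and let $\|d_k\|\le D$ for $k\le mh$. Then $\|\hat G_n-G_n\|\le\epsilon\rho^{n/2}$ for all $n\ge0$.*

*Proof.* For $n<h$, the disturbance contributes at most $\rho^h$ to the error in each column. Earlier probes contribute at most $\kappa\rho^h/(1-\rho)$. The matrix error is thus at most $\epsilon\rho^{h/2}\le\epsilon\rho^{n/2}$. For $n\ge h$, it is at most $\kappa\rho^n\le\epsilon\rho^{n/2}$. ∎

**Lemma 2** *Let Assumptions 1–2 hold with $\ell=m$. There are constants $\lambda\in[\rho^{1/4},1)$, $M\ge1$ and $h_0$ such that $\|G\|_\lambda,\|G^{-1}\|_\lambda\le M$. Moreover, if $h\ge h_0$ and Lemma 1 applies, then:*

1. *$G=\sum_j\theta_jG^j$ for a probability vector with $\theta_j\le2\nu_j$.*
2. *Every convex combination $F$ of the vertices, including $\hat G$, has $\|F\|_\lambda,\|F^{-1}\|_\lambda\le M$.*

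*Proof.* The derivative of $G(z)$ is bounded by $C$ on $|z|\le\rho^{-1/2}$. By Assumption 2, there is a constant $\lambda\in[\rho^{1/4},1)$ such that $\|G(z)^{-1}\|\le2/\sigma$ on $\lambda^2\le|z|\le\lambda^{-2}$. Cauchy's estimate gives $\|(G^{-1})_n\|\le2\lambda^{2|n|}/\sigma$. Hence $\|G\|_\lambda,\|G^{-1}\|_\lambda\le C$.

For the first claim, take
$$\theta_{(n,E)}=\nu_{(n,E)}\Big(1+\frac{\operatorname{tr}\big(E^\top(G_n-\hat G_n)\big)}{\epsilon\rho^{n/2}}\Big).$$
Lemma 1 gives $0\le\theta_j\le2\nu_j$. Pairing $E$ with $-E$ in (2) gives $\sum_j\theta_j=1$ and $\sum_j\theta_jG^j=G$.

For the second claim, Lemma 1 and (2) give $\|F-G\|_\lambda\le C\epsilon$. Choose $h_0$ so that this is at most $1/(2\|G^{-1}\|_\lambda)$, and apply the Neumann series. ∎

## B Results related to Algorithm Mix

- Lemma 3 controls all model–candidate pairs simultaneously.
- Lemma 4 converts the resulting inequality into a regret bound.

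**Lemma 3** *Suppose that the $G^i$ are causal, that $\|G^i\|_\lambda,\|(G^q)^{-1}\|_\lambda\le M$ for all $i,q$, and that $\|v_n^i\|\le U$ and $\|g_k\|\le\Gamma$. Let the weights follow steps 2–3 of Algorithm Mix, for any outputs satisfying*
$$\sum_{k\le T}\|u_k-\bar u(q_k)_k\|\le\Delta.\tag{5}$$
*There are $c_0,C>0$, depending only on $M,\lambda,U,\Gamma,\Delta$, such that for every $i$,*
$$\langle g,G^i(u-v^i)\rangle_T\le\mu\|u-v^i\|_T^2+\frac{\log(1/q_1^i)}{c_0\mu}+C.$$
*Step 1 of Algorithm Mix satisfies (5) with $\Delta=M^2U\sum_{k\ge1}\lambda^{\sqrt k}$, and its outputs are bounded by $M^2U$.*

*Proof.* The last sentence follows from $\|(G^q)^{-1}G^i\|_\lambda\le M^2$. The rest of the argument is pathwise, so the candidates may depend on past observations.

Set $u_n=0$ outside $[1,T]$ and $y^i=u-v^i$. Write $\mathbb E_t$ for the average over $i$ under $q_t$, and define
$$|y|_t^2=\sum_{n\in\mathbb Z}\lambda^{|n-t|}\|y_n\|^2,\qquad Q_t=\mathbb E_t|y^i|_t^2,\qquad V=\sum_{t=1}^T\mathbb E_t\|y_t^i\|^2.$$
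A shift by $n$ multiplies $|\cdot|_t$ by at most $\lambda^{-|n|/2}$. Thus $|Fy|_t\le\|F\|_\lambda|y|_t$ for every filter $F$.

*Step 1: comparing weights at different times.* The $y^i$ and $\xi^i$ are uniformly bounded. Choose $c_0$ so small that $|\eta\xi_t^i|\le1$ and each weight changes by a factor in $[\lambda^{1/2},\lambda^{-1/2}]$ per step. Then, for $n,t\in[1,T]$,
$$\mathbb E_t\|y_n^i\|^2\le\lambda^{-|n-t|/2}\,\mathbb E_n\|y_n^i\|^2.$$
The terms of $Q_t$ with $n\le0$ vanish, and those with $n>T$ sum to at most $C\lambda^{T-t}$. Hence
$$\sum_{t\le T}Q_t\le C(V+1).\tag{6}$$
Also $|\xi_t^i|\le C|y^i|_t$, so
$$\mathbb E_t(\xi_t^i)^2\le CQ_t.\tag{7}$$

*Step 2: the solution of (3) moves by a second-order amount.* Let $\chi^i=q_{t+1}^i/q_t^i-1$. By (7),
$$\mathbb E_t(\chi^i)^2=\frac{\operatorname{Var}_t(e^{\eta\xi_t^i})}{(\mathbb E_te^{\eta\xi_t^i})^2}\le C\eta^2Q_t.$$
The identity
$$v^i-\bar u(q_t)=-y^i+(G^{q_t})^{-1}\sum_{i'}q_t^{i'}G^{i'}y^{i'}$$
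gives $\mathbb E_t|v^i-\bar u(q_t)|_t^2\le CQ_t$. Using (3) for $q_t$ and $q_{t+1}$,
$$\bar u(q_{t+1})-\bar u(q_t)=(G^{q_{t+1}})^{-1}\,\mathbb E_t\big[\chi^iG^i(v^i-\bar u(q_t))\big].$$
By Cauchy–Schwarz, the $|\cdot|_t$ norm of this difference is at most $C\eta Q_t$. In particular,
$$\|\bar u(q_{t+1})_n-\bar u(q_t)_n\|\le C\eta Q_t\lambda^{-|n-t|/2}.\tag{8}$$

*Step 3: the actual outputs nearly solve (3).* By (3) and causality,
$$\mathbb E_k(G^iy^i)_k=\sum_{n\le k}G^{q_k}_{k-n}\big(u_n-\bar u(q_k)_n\big).$$
The terms with $n\le0$ contribute at most $C\lambda^k$. For $n\ge1$, telescope from $q_n$ to $q_k$ and apply (5) and (8). This gives
$$\sum_{k\le T}\|\mathbb E_k(G^iy^i)_k\|\le C+C\eta\sum_{t\le T}Q_t\sum_{n\le t<k}\lambda^{k-t}\lambda^{(t-n)/2}\le C+C\eta V,\tag{9}$$
where the last step uses (6).

*Step 4: the potential.* Let $Z=\sum_iq_1^i\exp(\eta\sum_{k\le T}\xi_k^i)$. Use $e^x\le1+x+x^2$ for $|x|\le1$, followed by (6), (7) and (9):
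$$\log Z=\sum_{k\le T}\log\mathbb E_ke^{\eta\xi_k^i}\le C\eta+\eta(C\eta-\mu)V.$$
For small $c_0$, the last term is nonpositive. Since $\log Z\ge\log q_1^i+\eta\sum_k\xi_k^i$, the claim follows. ∎

**Lemma 4** *Let Assumptions 1–3 hold with $\ell=m$, and let $y$ be supported on $(k_0,T]$. Suppose that, on this interval, $y$ and $e$ are bounded by $C$ and $\sum_k\|(e-e^*-Gy)_k\|\le C$. Then*
$$\sum_{k_0<k\le T}\big(c_k(e_k)-c_k(e_k^*)\big)\le\langle g,Gy\rangle_T-\frac{\alpha\sigma^2}2\|y\|_T^2+C.$$

*Proof.* Each summand is at most $g_k^\top(e_k-e_k^*)-\frac\alpha2\|e_k-e_k^*\|^2$. Replacing $e-e^*$ by $Gy$ changes the total by at most $C$. Parseval's identity gives $\sum_{k\ge1}\|(Gy)_k\|^2\ge\sigma^2\|y\|_T^2$. The terms with $k>T$ sum to at most $C$. ∎

*Proof of Theorem 4.* Run Probe$(h_0,\kappa)$. Let $H\ge h_0$ be a large constant multiple of $\log T$, and keep the $\mathcal O(H)$ vertices with $n\le H$. The formula for $\theta$ in Lemma 2 shows that their convex hull contains $G$ truncated at lag $H$. This truncation is within $1/T$ of $G$ in $\|\cdot\|_1$. All sequences below are restricted to the second stage, with $g_k=0$ for $k>T$.

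For each vertex $j$, define
$$f_n^j(v)=\Big\|v-u_n+\frac1{2\mu}\sum_{t=0}^H(G_t^j)^\top g_{n+t}\Big\|^2.$$
This loss is known after step $n+H$. On the ball $\|\theta\|\le\kappa$, the function $f_n^j(\Psi_n\theta)$ is $c$-exp-concave with gradient at most $C$. For such losses, the online Newton step has regret at most $CN\log T$ (Hazan et al., 2007).

Run one copy of it for each $j$ and each residue of $n$ modulo $2H+1$, as in Weinberger & Ordentlich (2002). The resulting forecasts $v_n^j=\Psi_n\theta_n^j$ are available at step $n-H$. Summing the regret bounds and expanding the squares gives
$$\langle g,G^j(v^j-u^*)\rangle_T+\mu\|u-v^j\|_T^2\le\mu\|u-u^*\|_T^2+CN\log^2T.$$

Run Mix on the pairs $(G^j,v^j)$ with the uniform prior. In step 1, use only the entries with $|n-k|\le H$, and compute the coefficients of $(G^{q_k})^{-1}$ by a discrete Fourier transform on $\mathcal O(H)$ points. Exponential decay makes the error at most $1/T$, so (5) holds. Lemma 3 gives
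$$\langle g,G^j(u-v^j)\rangle_T\le\mu\|u-v^j\|_T^2+C\log T.$$
Adding the two inequalities eliminates $v^j$. Averaging over the vertices gives
$$\langle g,G(u-u^*)\rangle_T\le\mu\|u-u^*\|_T^2+CN\log^2T,$$
and Lemma 4 completes the bound. Each step updates one Newton learner per vertex and handles filters of length $\mathcal O(H)$, which gives the stated computation. ∎

## C Results related to growing references

- Lemma 5 discretizes the exosystems.
- Lemma 6 bounds extrapolation with a factor independent of the order.

**Lemma 5** *The members of $\mathcal E_p$ whose first $p$ values are bounded by $R$ satisfy $\|u_k^*\|\le C_{p,R}k^{p-1}$. There is a countable list $s^a\in\mathcal E_p$, with probabilities $\pi_a$, such that for every $T$ each such $u^*$ is within $1/T$ on $[1,T]$ of some $s^a$ with*
$$\log(1/\pi_a)\le Cp^2\log T+C_{p,R}.$$

*Proof.* Write $\sum_{k\ge1}u_k^*z^{k-1}=P(z)/f(z)$, where $f(z)=\prod_{j=1}^p(1-\gamma_jz)$, $|\gamma_j|=1$ and $\deg P<p$. The $p(m+1)$ real coefficients of $(P,f)$ are bounded by $C_{p,R}$.

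In the reciprocal of a product of $p'$ such factors, the coefficient of $z^n$ has modulus at most $\binom{n+p'-1}{p'-1}\le(n+1)^{p'-1}$. With $p'=p$, this proves the growth bound. With $p'=2p$ and
$$\frac Pf-\frac{\tilde P}{\tilde f}=\frac{P\tilde f-\tilde Pf}{f\tilde f},$$
it shows that $u_k^*$ is $C_{p,R}k^{2p-1}$-Lipschitz on the set of allowed coefficients. A net of that set with $(C_{p,R}T^{2p})^{p(m+1)}$ points therefore suffices for horizon $T$. Spread probability $2^{-s}$ uniformly over the net for horizon $2^s$. ∎

**Lemma 6** *For each $p$, there is an integer $N_p$ such that, for all $y\in\mathcal E_p$ and all integers $h\ge1$ and $n>N_ph$,*
$$\|y_n\|\le3\max_{n-N_ph\le k\le n-h}\|y_k\|.$$

*Proof.* By projecting on a unit vector, it suffices to treat scalar sequences.

Complex polynomials of degree below $p$ satisfy $\sup_{[0,1]}|P'|\le C_p\sup_{[0,1]}|P|$. Sampling at the points $i/L$ and rescaling shows that, for a large integer $L\ge p$, they satisfy $|P(0)|\le2\max_{1\le i\le L}|P(i)|$.

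Consider complex sequences $(b_i)$ that obey a recurrence of order $p$, with $(b_0,\dots,b_{p-1})$ on the unit sphere. The quantity $3\max_{1\le i\le L}|b_i|-|b_0|$ is continuous in the roots and the initial values. It is positive when all roots equal one. By compactness, there is $\delta>0$ such that it remains positive when all roots are within $\delta$ of one.

Let $\gamma_1,\dots,\gamma_p$ be the roots for $y$, and put $Q=\lceil2\pi/\delta\rceil$. Dirichlet's simultaneous approximation theorem gives $1\le s\le Q^p$ with $|\gamma_j^{-sh}-1|\le\delta$ for all $j$. By Cayley–Hamilton, $b_i=y_{n-ish}$ obeys the recurrence with roots $\gamma_j^{-sh}$. Take $N_p=LQ^p$. ∎

*Proof of Theorem 3.* The controller maintains a forecast $o_n$ within a constant distance of $u_n^*$, and lets Mix learn the bounded remainder. Put
$$b=M(\kappa+1)+1,\qquad U=3(2b+1)+1.$$
These constants do not depend on $p$ or $R$. Let $\tau$ be a large integer, depending on $p$, $R$ and the constants, and put $h=\lfloor\sqrt\tau\rfloor$. By Lemma 5, $\|u_k^*\|$ and $\|d_k\|$ are at most $\tau^p$ for $k\le\tau$.

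*The controller.* Run Probe$(h,\tau^p)$, which ends before time $\tau/4$, and apply zero until time $\tau$. Let $F$ be $\hat G^{-1}$ truncated to the lags $|n|\le h$. Lemmas 1–2 give
$$\|F\|_\lambda\le M,\qquad\|I-FG\|_1\le C\lambda^h.$$
The signal $\zeta_n=u_n-(Fe)_n$ is known after step $n+h$.

For $n>\tau$, put $h_n=\lceil3\sqrt n\rceil$ and $W_n=[n-N_{2p}h_n,\,n-h_n]$. For large $\tau$, this window lies in $[\tau/2,\infty)$. Let $o_n=s_n^a$ for the first $a$ in the list of Lemma 5 that satisfies $\max_{k\in W_n}\|s_k^a-\zeta_k\|\le b+1$. If there is none, put $o_n=0$. This rule uses errors only up to time $n-2\sqrt n$.

For $\tau<k\le2\tau$, apply $u_k=o_k$. From time $2\tau+1$, run Mix with the vertices (2) and the prior $\nu_j\pi_a$. Its candidates $v_n^a$, indexed here by plant time, are the projections of $s_n^a-o_n$ onto the ball of radius $U$. They are available with the required look-ahead. Apply $u_k=o_k+\tilde u_k$, where $\tilde u_k$ is the output of Mix. Always $\|\tilde u_k\|\le M^2U$.

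*Accuracy of the forecast.* It is shown by induction that, for $\tau<k\le T$,
$$\|o_k-u_k^*\|\le U-1,\qquad\|u_k-u_k^*\|\le(1+M^2)U\le\tau^p.\tag{10}$$
Suppose that (10) holds before time $k$. For $n\in W_k$,
$$\zeta_n-u_n^*=\big((I-FG)(u-u^*)\big)_n-(Fe^*)_n,$$
and the right side involves only times before $k$. It has three contributions.

- The probes contribute at most $C\tau^p\rho^{-h}\lambda^{\tau/4}$.
- The rest of $u-u^*$ contributes at most $C\lambda^h\tau^p$.
- The last term is at most $M(\kappa+1)$, once $\tau/4\ge R$.

The first two bounds tend to zero as $\tau\to\infty$. Thus $\|\zeta_n-u_n^*\|\le b$ on $W_k$, and a qualifying $s^a$ exists by Lemma 5. The difference $s^a-u^*$ lies in $\mathcal E_{2p}$ and is at most $2b+1$ on $W_k$. Lemma 6 gives $\|o_k-u_k^*\|\le3(2b+1)$, which proves (10).

*Regret.* The first $2\tau$ steps contribute at most $C_{p,R}$. After time $2\tau$, the response to $u-u^*$ on $[1,\tau]$ has total norm at most $C\tau^p\rho^{\tau-h}\le1$. By (10), $e_k$ and $g_k$ are then bounded by a constant independent of $p$ and $R$.

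Choose $a$ from Lemma 5 for $u^*$ and $T$. By (10), its projection is inactive on $(2\tau,T]$. Therefore $y=\tilde u-v^a=u-s^a$ on this interval. The derivation of (4) and Lemma 4 apply with $k_0=2\tau$. They bound the remaining regret by $C(1+\log(1/\pi_a))\le Cp^2\log T+C_{p,R}$. ∎

## D Proofs of the lower bounds

Let $\tilde w_k$ be independent noise vectors with $\|\tilde w_k\|\le1$. Their coordinates are independent, with density proportional to $\cos^2(\pi\sqrt\ell\,x/2)$ on $|x|\le1/\sqrt\ell$. This density has finite Fisher information $\iota=\pi^2\ell$. Consequently, the squared Hellinger distance between two translates of the noise law is at most $C$ times the squared length of the translation.

*Proof of Theorem 5.* Fix input sequences $\phi^1,\dots,\phi^p$, and let $\Phi_k$ have columns $(G\phi^i)_k$. Draw $\theta$ from a product of $\cos^2$ densities on a small cube, with Fisher information $\iota_0I$. Put
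$$u^*=\sum_i\theta_i\phi^i,\qquad d=\tilde w-Gu^*.$$
Then $e^*=\tilde w$. Since $\tilde w_k$ is centered and independent of the past and of $\theta$, the expected regret equals
$$\sum_{k\le T}\mathbb E\|(Gu)_k-\Phi_k\theta\|^2.$$

The vector $(Gu)_k$ is an estimator of $\Phi_k\theta$ from $d_1,\dots,d_{k-1}$. Put $\Lambda_k=\iota_0I+\iota\sum_{t\le k}\Phi_t^\top\Phi_t$. The van Trees inequality (Gill & Levit, 1995) bounds the mean squared error of any such estimator below by $\operatorname{tr}(\Phi_k\Lambda_{k-1}^{-1}\Phi_k^\top)$. Since $\log\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$, telescoping gives
$$\mathbb E\,\mathrm{Regret}_T(u^*)\ge\iota^{-1}\log\det(\Lambda_T/\iota_0).\tag{11}$$

Suppose that the $\phi^i$ grow at most polynomially. Write $u^*=G^{-1}(Gu^*)$ and split $Gu^*$ at time $T$. Lemma 2 gives
$$\|u^*\|_{\lfloor T/2\rfloor}\le M\|Gu^*\|_T+C_p\|\theta\|.$$
Hence $\Lambda_T$ dominates a positive multiple, independent of $T$, of the Gram matrix of the $\phi^i$ on $[1,T/2]$.

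Take each $\phi^i$ to be a fixed unit vector times a scalar sequence.

1. For the first claim, use sines and cosines at distinct frequencies in $(0,\pi)$, and also the constant sequence if $p$ is odd. The Gram determinant is asymptotic to $c_pT^p$.
2. For the second claim, use $1,k,\dots,k^{p-1}$. After rescaling, the Gram matrix converges to the Hilbert matrix, so its determinant is asymptotic to $c_pT^{p^2}$.

In both cases, a small enough cube ensures the required bounds on $u^*$ and, in the first case, on $d$. Both claims follow from (11).

For the last claim, take $\phi_k=\gamma^kv$ with $G(1/\gamma)v\ne0$. Then $\gamma^{-k}\Phi_k\to G(1/\gamma)v$, so (11) grows linearly in $T$. ∎

*Proof of Theorem 6.* Constants may now depend on $G^0$ and the neighborhood. Write $z_0=e^{-\mathrm i\omega}$ and choose a unit vector $v$ with $v^*G^0(z_0)=0$. If $z_0$ is real, choose all vectors real. Put $b_k=\operatorname{Re}(ve^{\mathrm i\omega k})$.

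Since $\sum_{n\ge0}(G_n^0)^\top b_{k+n}=0$ for every $k$, each input bounded by $U$ satisfies
$$|\langle b,G^0u\rangle_T|\le CU.\tag{12}$$

Choose a unit vector $a$ and a real causal filter $J$ with $J(z_0)a=v$, as follows.

- **Case I: $G^0(z_0)\ne0$.** Choose $a$ with $G^0(z_0)a\ne0$, and take $J=\tilde JG^0$ for a suitable two-tap filter $\tilde J$. Then $\|Ju\|_T\le C\|G^0u\|_T$.
- **Case II: $G^0(z_0)=0$.** Take any $a$ and a suitable two-tap filter $J$.

These filters exist because a real two-tap filter can take any complex value at a nonreal $z_0$, and any real value at a real $z_0$.

For small $\varepsilon>0$, the plants $G^\pm=G^0\pm\varepsilon J$ lie in the neighborhood. Let $s_k=\operatorname{Re}(ae^{\mathrm i\omega k})$ for $k\ge1$, so that $\langle b,Js\rangle_T\ge cT-C$. For $G^\pm$, use the comparator $u^*=\mp\beta s$. Here $\beta$ is a small constant times $\varepsilon$ in Case I, and $\beta=1$ in Case II. We have $\|G^\pm s\|_T^2\le CT$ in Case I and $\|G^\pm s\|_T^2\le C+C\varepsilon^2T$ in Case II. With (12), both cases give
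$$2\langle b,G^\pm u^*\rangle_T+2\|G^\pm u^*\|_T^2\le C-c\varepsilon\beta T.\tag{13}$$

*Reactive disturbances.* Under $G^\pm$, let $d=b\mp\varepsilon Ju$. This is bounded by $2$ if $\varepsilon\le c/U$. Under both plants the controller sees $e=b+G^0u$, so it applies the same inputs. By (12), it pays at least
$$\|b\|_T^2+\|G^0u\|_T^2-CU.$$
By (13), the comparator's cost, averaged over the two signs, is at most
$$\|b\|_T^2+2\varepsilon^2\|Ju\|_T^2+C-c\varepsilon\beta T.$$
In Case I, take $\varepsilon=c'/U$, so that $2\varepsilon^2\|Ju\|_T^2\le\|G^0u\|_T^2$. In Case II, take $\varepsilon=c'/U^2$ and use $\|Ju\|_T^2\le CU^2T$. For small $c'$, the average regret is at least $cT/U^2-CU$.

*Disturbances drawn in advance.* Let $d=b+\tilde w$ under both plants. Write $\mathbb E_\pm$ for the two expectations, and put $Y=(\mathbb E_++\mathbb E_-)\|Ju\|_T^2$.

The squared Hellinger distance between two sequential laws is at most an absolute constant times the expected sum of the conditional squared Hellinger distances (Jayram, 2009; Foster et al., 2024). The conditional laws of $e_k$ differ by the translation $2\varepsilon(Ju)_k$. The two laws of the observations and the controller's random seed are therefore within Hellinger distance $C\varepsilon\sqrt Y$. By Cauchy–Schwarz,
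$$\big|(\mathbb E_+-\mathbb E_-)\langle b,Ju\rangle_T\big|\le C\varepsilon\sqrt Y\cdot\sqrt{TY}=C\varepsilon\sqrt T\,Y.$$

The noise $\tilde w_k$ is independent of $u_1,\dots,u_k$. Expanding the costs and using (12) and (13), the expected regret averaged over the two signs is at least
$$c\varepsilon\beta T-CU-C\varepsilon^2\sqrt T\,Y+\tfrac12\sum_\pm\mathbb E_\pm\|G^\pm u\|_T^2.$$
In Case I, the last term is at least $cY$. The choice $\varepsilon^2=c'/\sqrt T$ then gives $c\sqrt T-CU$. In Case II, $Y\le CU^2T$, and the choice $\varepsilon=c'/(U^2\sqrt T)$ gives $c\sqrt T/U^2-CU$. ∎
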